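\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{prf}{\par\noindent\underline{Proof:} }{\qed\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nq}{\lfloor n^2/4\rfloor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}
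\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cP}{\mathcal{P}}

\title{Determination of Inertia and Positive Definiteness on Two Processors:
Sharp Communication Bounds at Fixed Order and Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuenhofen's randomized test for positive definiteness is intended for
thin-banded matrices on parallel machines. We ask how many bits any test must
send between two parts of such a machine.

Let two processors hold real symmetric $n\times n$ matrices whose sum has its
singular values in $[1/\kappa,1]$. For fixed $n\ge2$ and fixed error
probability $0<\delta<1/2$, computing the inertia of the sum takes
$(\nq+o(1))\log_2\kappa$ bits as $\kappa\to\infty$. If
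$\delta<1/(1+2^{\lfloor(n-2)/4\rfloor})$, the same formula holds for deciding
positive definiteness. It then also holds for a matrix of half-bandwidth $n$,
with singular values in the same range, whose rows are split into two
consecutive groups of at least $n$ rows. At $\delta=10^{-6}$ this covers
$2\le n\le81$.

The optimum lies between a third and a half of the cost of sending a Schur
complement. For definiteness with larger $\delta\le1/3$, we prove only a weaker
lower bound on the coefficient, of order at least $n^{3/2}$.
\end{abstract}

\subsubsection*{Brief Summary}
Theorem~\ref{thm:lower} is the lower bound. Algorithm~\ref{algo} attains it, by
Theorem~\ref{thm:upper}. Corollary~\ref{cor:band} treats banded matrices.

\section{Introduction}
Neuenhofen \cite{Neu} decides positive definiteness by a bisection of
shift-and-invert iterations, with failure probability $10^{-6}$. The number of
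bisection steps is logarithmic in the condition number $\kappa$. His target is
the inertia correction of very large thin-banded matrices on parallel machines,
where he wishes to avoid a Cholesky decomposition. He asks for cheaper variants,
possibly with a larger failure probability.

We study how far any variant can go, and we measure the cost in communicated
bits. Cut the machine into two parts, each of which stores consecutive rows of a
matrix of half-bandwidth $n$. After local elimination, the parts hold
$n\times n$ matrices $\bX$ and $\bY$, and they must decide whether $\bX+\bY$ is
positive definite.

\bigskip
There are two natural guesses for the cost. The first comes from Cholesky
decomposition, which hands a Schur complement from one part to the other. With
suitable rounding this takes about $\frac12n(n+1)\log_2\kappa$ bits.

The second guess is that randomization makes the cost exponentially smaller in
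$\log\kappa$. This happens for $n=1$, where two $L$-bit numbers can be compared
with $\cO(\log L)$ bits \cite{Nis}. It also happens for singularity of matrices
with $L$-bit entries. The deterministic cost is $\Theta(n^2L)$, whereas
reduction modulo a random prime needs $\cO(n^2\log(nL))$ bits \cite{CS}.

Neither guess is correct. For fixed $n\ge2$, fixed error probability
$\delta>0$ and $\kappa\ge2$, we show that the least number $R$ of bits satisfies
\begin{equation}\label{eq:main}
 -\cO_{n,\delta}(1)\;\le\;R-\nq\log_2\kappa\;\le\;
 \cO_{n,\delta}\big(\sqrt{\log\kappa}\,\big).
\end{equation}
For the inertia of $\bX+\bY$ this holds whenever $\delta<1/2$. For positive
definiteness it holds whenever
\[
 \delta<\delta_n:=\frac1{1+2^{\lfloor(n-2)/4\rfloor}}\,.
\]
For definiteness with any $\delta\le1/3$ we obtain a coefficient of order at
least $n\min\{n,\sqrt{n\log(1/\delta)}\}$. The constant on the left of
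\eqref{eq:main} comes from a compactness argument. We make it explicit only for
$\delta\le n^{-Cn^2}$, with an absolute constant $C$.

\bigskip
The closest earlier lower bounds concern a point and a half-plane with $L$-bit
coordinates. Hatami, Hosseini and Lovett \cite{HHL} and Ahmed, Cheung, Hatami
and Sareen \cite{ACHS} show that membership needs $\Omega(L)$ bits. The problem
in \cite{ACHS} embeds into definiteness of $2\times2$ matrices, so the order
$\log\kappa$ is known. Our contribution is its coefficient. Vempala, Wang and
Woodruff \cite{VWW} prove $\Omega(n^2L)$ for solving a linear system, where the
output itself is that long. Zhang, Wainwright and Jordan \cite{ZWJ} count the
eigenvalues of a sum above a threshold, and prove $\Omega(n^2)$ for
deterministic methods. Randomized bounds for rank over finite fields are in
\cite{SW,SS}, and recent work on integer singularity is in \cite{Wan}. We know
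of no earlier randomized bound of order $n^2\log\kappa$ for definiteness or
inertia.

\bigskip
The hard matrices have about $n/2$ tiny eigenvalues. Their inertia is decided by
a tiny Schur complement $\Sigma$. If a method saves too many bits, then its
acceptance probability, as a function of $\Sigma$, has in the limit no
frequencies of full rank. By symmetry, this function can be made to depend only
on the signs of the pivots of $\Sigma$. The Fourier transform of such a function
can be computed, and this gives a contradiction.

Fourier witnesses were used for matrix problems in \cite{SW,SS}. Childs
\cite{Chi} uses witnesses whose transform vanishes on real matrices of low rank,
in order to bound quantum matrix-vector queries. What we add is a conversion
from bits to rank that preserves the leading constant, the reduction to pivot
signs, and a matching method.

Section~2 collects the tools. Section~3 proves the lower bounds, Section~4 gives
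the matching method, and Section~5 concludes.

\section{Preliminaries}
\paragraph{Problem statement}
Let $\Sym_n$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, and
let $\nu(\bS)$ be the number of negative eigenvalues of $\bS$. With the spectral
norm, and for $\kappa\ge1$, put
\begin{align*}
 \cB_\rho&:=\{\bX\in\Sym_n:\|\bX\|\le\rho\},\\
 \cP(n,\kappa)&:=\{\bS\in\Sym_n:\|\bS\|\le1,\ \|\bS^{-1}\|\le\kappa\}.
\end{align*}
Alice holds $\bX\in\cB_1$ and Bob holds $\bY\in\cB_2$. They know $n$ and
$\kappa$, and are promised that $\bS=\bX+\bY\in\cP(n,\kappa)$.

A \emph{protocol} may use shared random coins, arbitrary measurable local
computations and any number of rounds. Its cost $c$ is the largest number of
bits it exchanges. Its output is determined by these bits and the coins. Thus,
for fixed coins, it partitions $\cB_1\times\cB_2$ into at most $2^c$ measurable
product sets, on each of which the output is constant.

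We write $R^{\rm in}_\delta(n,\kappa)$ for the least cost of computing
$\nu(\bS)$ with error probability at most $\delta$ on every promised input. For
$F:\{0,\dots,n\}\to\{0,1\}$, we define $R^F_\delta$ in the same way for the
output $F(\nu(\bS))$. The indicator of $\nu=0$ gives $R^{\rm pd}_\delta$.
Clearly $R^F_\delta\le R^{\rm in}_\delta$.

\paragraph{Notation}
Constants in $\cO(\cdot)$ are absolute, unless subscripts say otherwise. On
$\Sym_k$ we use Lebesgue measure in the entries on and above the diagonal, and
the Fourier transform
\[
 \hat w(\Xi):=\int w(\Sigma)\exp(-i\tr(\Xi\Sigma))\,d\Sigma .
\]
A function $f\in L^\infty(\Sym_k)$ has \emph{frequency rank less than $r$} if
the distribution $\hat f$ is supported on the matrices of rank less than $r$.
Equivalently, $\int fw=0$ for every Schwartz function $w$ such that $\hat w$ has
compact support in the open set of matrices of rank at least $r$. This property
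is preserved by linear combinations, translations, invertible congruences and
weak-$*$ limits.

\subsection{A Fourier bound for protocols}
The first tool is a continuous form of the spectral bound for communication. The
exponent $c/2$, which we need for the sharp constant, is as in Linial and
Shraibman \cite{LS}.

\begin{lem}\label{lem:rect}
Let $p(\bX,\bY)$ be the probability that a protocol of cost $c$ outputs $1$,
extended by zero outside $\cB_1\times\cB_2$. Put
$g(\bS):=\E\,p(\bX,\bS-\bX)$, with $\bX$ uniform in $\cB_1$. Then every finite
complex measure $\mu$ on $\Sym_n$ satisfies
\[
 \Big|\int g\,d\mu\Big|\le2^{c/2}\,2^{n(n+1)/4}\,\sup|\hat\mu| .
\]
\end{lem}
\begin{prf}
By averaging, we may fix the coins. Let $\mathcal X\times\mathcal Y$ be one of
the product sets with output $1$, and write $|\cdot|$ for volume. By
Plancherel's theorem, the function
$\bX\mapsto\int1_{\mathcal Y}(\bS-\bX)\,d\mu(\bS)$ has $L^2$ norm at most
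$|\mathcal Y|^{1/2}\sup|\hat\mu|$. Hence this set contributes at most
$(|\mathcal X||\mathcal Y|)^{1/2}\sup|\hat\mu|/|\cB_1|$. The sets are disjoint,
so the Cauchy--Schwarz inequality gives
$\sum(|\mathcal X||\mathcal Y|)^{1/2}\le(2^c|\cB_1||\cB_2|)^{1/2}$. Finally,
$|\cB_2|=2^{n(n+1)/2}|\cB_1|$.
\end{prf}

\subsection{Operations on shared matrices}
A matrix is \emph{shared} if it is the sum of a matrix known to Alice and a
matrix known to Bob. The summands may be arbitrarily large. A congruence known
to both can be applied to a shared matrix at no cost. We also need two standard
devices, namely sending residues and hashing. Put $\ell:=\log_2(2n/\delta)$.

\begin{lem}\label{lem:prim}
Let $\bM$ be a shared matrix with $a\le n$ rows and $b\le n$ columns.
\begin{enumerate}
\item \textsc{Learn}. If $\|\bM\|\le u$ is known and $0<v\le u$, then both
parties can obtain the same $\tilde\bM$ with $\|\bM-\tilde\bM\|\le v$, using
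$2ab\,(\log_2(nu/v)+\cO(1))$ bits. If $\bM$ is symmetric, so is $\tilde\bM$.
\item \textsc{Test}. There is a test of cost $\cO(n^2\ell)$ that always passes
if $\|\bM\|\le10$, and passes with probability at most $\delta/(2n)$ if
$\|\bM\|>20n$.
\end{enumerate}
\end{lem}
\begin{prf}
Let $x+y$ be an entry, where Alice knows $x$ and Bob knows $y$.

1. Put $h=v/(2n)$. The integer $s=\lfloor x/h\rfloor+\lfloor y/h\rfloor$
satisfies $|hs-x-y|\le v/n$ and $|s|\le u/h+2$. The parties exchange their
summands of $s$ modulo $\lceil2u/h\rceil+5$, which determines $s$. For symmetric
$\bM$ they treat the upper triangle only.

2. The integers $\alpha=\lfloor x/10\rfloor$ and $\beta=\lfloor-y/10\rfloor$
differ by at most $1$ if $|x+y|\le10$, and by at least $2$ if $|x+y|>20$. Take a
fresh shared random function from $\mathbb Z$ to strings of $\lceil\ell\rceil+2$
bits. Alice sends its value at $\alpha$, and Bob compares this with the values at
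$\beta-1,\beta,\beta+1$. The test passes if every entry gives a match. If
$\|\bM\|>20n$, some entry exceeds $20$ in modulus, and it gives a match with
probability at most $2^{-\ell}$.
\end{prf}

\section{The Lower Bound}
\paragraph{Overview}
Fix a splitting $n=m+k$ with $m,k\ge1$, and an integer $1\le r\le k$. The proof
has three steps.
\begin{enumerate}
\item We hide a matrix $\Sigma\in\Sym_k$ as a tiny Schur complement. Seeing a
frequency of rank $r$ in $\Sigma$ then costs $rm\log_2\kappa$ bits.
\item From cheaper protocols we construct a function of frequency rank less than
$r$ that depends only on the pivot signs of $\Sigma$.
\item We derive a linear identity for the values of such a function.
\end{enumerate}
The last subsection shows that a correct protocol violates the identity.

\subsection{Construction of the Hard Matrices}
Fix a smooth probability density $\chi$ on $\R$ with support in $[-1,1]$. Let
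$\bG\in\R^{m\times k}$ have independent entries with density $\chi$. For
$\eps>0$ define
\[
 \bS_\eps(\bG,\Sigma):=\frac1{n^2}
 \begin{pmatrix}\bI&\bG\\ \bG\tp&\bG\tp\bG+\eps\Sigma\end{pmatrix}
 =\frac1{n^2}\bV\tp\begin{pmatrix}\bI&0\\0&\eps\Sigma\end{pmatrix}\bV,
 \quad \bV=\begin{pmatrix}\bI&\bG\\0&\bI\end{pmatrix}.
\]
This matrix has $\nu(\Sigma)$ negative eigenvalues. Since
$\|\bV^{\pm1}\|\le1+\sqrt{mk}\le n$, it lies in $\cP(n,\kappa)$ whenever
\begin{equation}\label{eq:promise}
 \eps\|\Sigma\|\le1\qquad\text{and}\qquad n^4\|\Sigma^{-1}\|\le\eps\kappa .
\end{equation}
Given a protocol of cost $c$, take $g$ from Lemma~\ref{lem:rect} and put
\[
 f_\eps(\Sigma):=\E\,g(\bS_\eps(\bG,\Sigma))\in[0,1].
\]
If the protocol computes $F(\nu)$ with error $\delta$, then
\begin{equation}\label{eq:approx}
 |f_\eps(\Sigma)-F(\nu(\Sigma))|\le\delta
 \qquad\text{for all $\Sigma$ that satisfy \eqref{eq:promise}.}
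\end{equation}

\begin{lem}[Bits and rank]\label{lem:freq}
There is an absolute constant $C_1$ with the following property. Let
$w\in L^1(\Sym_k)$, and suppose that $\hat w(\Xi)=0$ unless $\Xi$ has at least
$r$ eigenvalues of modulus at least $\theta>0$. Then
\[
 \Big|\int f_\eps w\Big|\le C_1^{n^2}\,\|w\|_1\,2^{c/2}
 \Big(\frac{\eps}{2\theta}\Big)^{rm/2}.
\]
\end{lem}
\begin{prf}
Let $\mu$ be the image under $\bS_\eps$ of the product of the law of $\bG$ and
the measure $w(\Sigma)\,d\Sigma$. Then $\int f_\eps w=\int g\,d\mu$. For
$\Omega\in\Sym_n$, let $\Xi$ be the trailing $k\times k$ block of $\Omega/n^2$,
with eigenvalues $\xi_1,\dots,\xi_k$. We have
\[
 |\hat\mu(\Omega)|=|\hat w(\eps\Xi)|\cdot
 \big|\E\exp\big(-i\tr(\bG\Xi\bG\tp)-i\lambda(\bG)\big)\big|
\]
for a real linear form $\lambda$.

Suppose first that $\bG$ were standard Gaussian. A rotation makes $\Xi$
diagonal, and the expectation splits over the entries. For a standard Gaussian
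scalar $x$ and real $\xi,s$,
\[
 |\E\exp(-i\xi x^2-isx)|
 =(1+4\xi^2)^{-1/4}\exp\Big(-\frac{s^2}{2(1+4\xi^2)}\Big).
\]
So the expectation would have modulus at most $\prod_j(1+4\xi_j^2)^{-m/4}$, for
every $\lambda$.

The quotient of $\chi$ by the Gaussian density is smooth with compact support.
It therefore equals $\int\exp(isx)\,b(s)\,ds$ for some $b\in L^1(\R)$. Inserting
this for each entry of $\bG$ changes only the linear form. Hence the same bound
holds for our $\bG$, with an extra factor $\|b\|_1^{mk}$.

If $\hat w(\eps\Xi)\ne0$, then $r$ of the $|\xi_j|$ are at least $\theta/\eps$.
Thus $\sup|\hat\mu|\le\|b\|_1^{mk}\|w\|_1(\eps/(2\theta))^{rm/2}$, and
Lemma~\ref{lem:rect} applies.
\end{prf}

\subsection{Reduction to the Signs of the Pivots}
Let $\mathcal T$ be the group of upper triangular $k\times k$ matrices with
positive diagonal. Every $\Sigma$ with nonzero trailing principal minors has a
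unique factorization
\[
 \Sigma=\bU\diag(e)\,\bU\tp,\qquad\bU\in\mathcal T,\quad
 e=e(\Sigma)\in\{\pm1\}^k .
\]
The product $e_j\cdots e_k$ is the sign of the minor with indices $j,\dots,k$.
The number $\nu(e)$ of negative entries of $e$ equals $\nu(\Sigma)$. The group
$\mathcal T$ acts simply transitively, by $\Sigma\mapsto\bU\Sigma\bU\tp$, on
each of the open sets $\mathcal C_e:=\{\Sigma:e(\Sigma)=e\}$. These sets cover
$\Sym_k$ up to a null set.

\begin{lem}[Limit function]\label{lem:limit}
Fix $n$, $F$ and $\delta$. Suppose that $R^F_\delta(n,\kappa)-rm\log_2\kappa$ is
not bounded below on $\kappa\ge1$. Then there is
$\varphi:\{\pm1\}^k\to[0,1]$ such that
\[
 |\varphi(e)-F(\nu(e))|\le\delta\quad\text{for all }e,
\]
and such that $\Sigma\mapsto\varphi(e(\Sigma))$ has frequency rank less than $r$.
\end{lem}
\begin{prf}
Choose values $\kappa_l$, and protocols for them of costs $c_l$, with
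$\tau_l:=2^{c_l}\kappa_l^{-rm}\to0$. Put $\eps_l:=\tau_l^{-1/(2rm)}/\kappa_l$.
Then
\[
 2^{c_l}\eps_l^{rm}=\tau_l^{1/2}\to0,\qquad\eps_l\to0,\qquad
 \eps_l\kappa_l\to\infty .
\]
Let $f_l$ be the function $f_{\eps_l}$ of the $l$th protocol. A subsequence
converges weak-$*$ to some $f\in L^\infty(\Sym_k)$. Every regular $\Sigma$
satisfies \eqref{eq:promise} for large $l$. By \eqref{eq:approx} and dominated
convergence,
\begin{equation}\label{eq:K}
 0\le f\le1\quad\text{and}\quad|f-F\circ\nu|\le\delta
 \qquad\text{almost everywhere.}
\end{equation}
On a compact set of matrices of rank at least $r$, the $r$th singular value has
a positive lower bound. So Lemma~\ref{lem:freq} shows that $f$ has frequency
rank less than $r$.

The set of all functions of frequency rank less than $r$ that satisfy
\eqref{eq:K} is therefore nonempty. It is convex and weak-$*$ compact. By
Sylvester's law of inertia, $\mathcal T$ acts on it, and it does so by
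weak-$*$ continuous affine maps. The group $\mathcal T$ is solvable. The
Markov--Kakutani theorem, applied successively along its derived series, gives a
common fixed point. By transitivity and Fubini's theorem, this fixed point is
almost everywhere constant on each $\mathcal C_e$. Call the constant
$\varphi(e)$.
\end{prf}

\subsection{Fourier Transform of the Pivot Signs}
The next formula is of a type that is classical in the analysis on homogeneous
cones \cite{Gin,SF}. We derive it because its signs are decisive here.

\begin{lem}\label{lem:ft}
Consider the open set of all $\Xi\in\Sym_k$ whose leading principal blocks
$\Xi_1,\dots,\Xi_k$ are regular. Put $\nu_0:=0$, $\nu_j:=\nu(\Xi_j)$ and
$a_j:=j+j\nu_{j-1}-(j+1)\nu_j$. On this set,
\[
 \widehat{1_{\mathcal C_e}}(\Xi)=\gamma_k\,|\det\Xi|^{-(k+1)/2}\;
 i^{-(a_1+\dots+a_k)}\prod_{j=1}^ke_j^{a_j},
\]
where $\gamma_k=\prod_{j=1}^k\pi^{(j-1)/2}\,\Gamma(\frac{j+1}2)\ge1$.
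\end{lem}
\begin{prf}
On $\mathcal C_e$ we have $\Sigma=\sum_je_ju_ju_j\tp$, where the column $u_j$ of
$\bU$ lies in $\R^j\times\{0\}$. The first $j$ entries of the $j$th column of
$\Sigma$ are $e_jU_{jj}u_j$ plus a function of the later columns of $\bU$. Hence
$d\Sigma=\prod_j2U_{jj}^j\,du_j$.

Multiply $1_{\mathcal C_e}$ by $\exp(-t\|\bU\|_F^2)$ with $t>0$. Using the
symmetry $u\mapsto-u$, the transform of the product is
\[
 \prod_{j=1}^k\int_{\R^j}|u^{(j)}|^j
 \exp\big(-u\tp(t\bI+ie_j\Xi_j)u\big)\,du ,
\]
where $u^{(j)}$ is the last coordinate of $u$. Integrate first over the other
coordinates and then over $u^{(j)}$. The $j$th factor becomes
\[
 \pi^{(j-1)/2}\,\Gamma(\tfrac{j+1}2)\,
 \det(t\bI+ie_j\Xi_{j-1})^{-1/2}\,\zeta_j^{-(j+1)/2},\qquad
 \zeta_j=\frac{\det(t\bI+ie_j\Xi_j)}{\det(t\bI+ie_j\Xi_{j-1})}.
\]
The root of the determinant is the product of the principal roots of the
eigenvalues. The number $1/\zeta_j$ is a diagonal entry of
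$(t\bI+ie_j\Xi_j)^{-1}$. So $\zeta_j$ has positive real part, and its power is
the principal one.

Let $t\to0$. Then $\zeta_j\to ie_jp_j$, where $p_j=\det\Xi_j/\det\Xi_{j-1}$ has
the sign $1-2(\nu_j-\nu_{j-1})$. The phase of the $j$th factor tends to
\[
 \exp\Big(-\frac{i\pi}4e_j\big(j-1-2\nu_{j-1}+(j+1)\sgn p_j\big)\Big)
 =i^{-e_ja_j}=i^{-a_j}e_j^{a_j}.
\]
In the product of the moduli, $|p_j|$ has the exponent
$-\frac{j+1}2-\frac{k-j}2=-\frac{k+1}2$. The convergence is locally uniform on
the stated set. The damped functions converge to $1_{\mathcal C_e}$ as tempered
distributions, so the formula follows.
\end{prf}

Put $d:=\lceil k/2\rceil$. For $z\in\{\pm1\}^d$ define $z^*\in\{\pm1\}^k$ by
\[
 z^*:=\begin{cases}
 (z_1,\ z_2,z_2,\ \dots,\ z_d,z_d)&\text{if $k$ is odd,}\\
 (z_1,\ z_2,z_2,\ \dots,\ z_d,z_d,\ 1)&\text{if $k$ is even.}
 \end{cases}
\]

\begin{cor}[Pivot identity]\label{cor:id}
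If $\varphi(e(\Sigma))$ has frequency rank less than $k$, then
\begin{equation}\label{eq:id}
 \sum_{z\in\{\pm1\}^d}z_1z_2\cdots z_d\;\varphi(z^*)=0 .
\end{equation}
\end{cor}
\begin{prf}
Modulo $2$ we have $a_j\equiv1+\nu_{j-1}$ for odd $j$, and $a_j\equiv\nu_j$ for
even $j$. With the convention $e_{k+1}:=1$, Lemma~\ref{lem:ft} gives
\[
 \sum_e\varphi(e)\,e_1\prod_{l=1}^{\lfloor k/2\rfloor}
 e_{2l}^{\nu_{2l}}\,e_{2l+1}^{1+\nu_{2l}}=0 .
\]
Diagonal matrices $\Xi$ realize every choice of the parities of
$\nu_2,\nu_4,\dots$. Summing over these choices yields
$\sum_e\varphi(e)\,e_1\prod_l(e_{2l}+e_{2l+1})=0$. The coefficient of
$\varphi(e)$ vanishes unless $e=z^*$ for some $z$, and then it is
$2^{\lfloor k/2\rfloor}z_1\cdots z_d$.
\end{prf}

For $r<k$ we will apply the identity to subsets of the pivots.

\begin{lem}\label{lem:restrict}
Let $\varphi(e(\Sigma))$ have frequency rank less than $r$, and let
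$\cI\subset\{1,\dots,k\}$ have $r$ elements. Obtain
$\varphi':\{\pm1\}^r\to\R$ from $\varphi$ by fixing the arguments outside $\cI$
in any way. Then $\varphi'(e(\cdot))$ has frequency rank less than $r$ on
$\Sym_r$.
\end{lem}
\begin{prf}
Let $\Delta$ be diagonal, with zeros on $\cI$ and the fixed signs elsewhere.
Write $\Sigma_K$ for the principal submatrix with index set $K$. As
$t\to\infty$,
\[
 \det(\Sigma+t\Delta)_K=t^{|K\setminus\cI|}
 \big(\det\Delta_{K\setminus\cI}\cdot\det\Sigma_{K\cap\cI}+o(1)\big).
\]
Applied to the trailing minors, this shows that
$\varphi(e(\Sigma+t\Delta))\to\varphi'(e(\Sigma_{\cI}))$ for almost every
$\Sigma$. The convergence is bounded, so the limit has frequency rank less than
$r$ on $\Sym_k$. Its transform is a nonzero multiple of the tensor product of
the transform of $\varphi'(e(\cdot))$ with a point mass at zero in the remaining
entries. The claim follows.
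\end{prf}

\subsection{Entire Lower Bound}
For the third part of the theorem we use a result of Buhrman, Cleve, de Wolf and
Zalka \cite{BCWZ}. A real polynomial that approximates the AND of $s$ bits
pointwise within $\alpha\in(0,1/3]$ has degree
$\Omega(\min\{s,\sqrt{s\log(1/\alpha)}\})$.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,C>0$ such that the following hold for all
$n\ge2$, $\kappa\ge1$ and $\delta>0$.
\begin{enumerate}
\item If $\delta<1/2$, then
$R^{\rm in}_\delta(n,\kappa)\ge\nq\log_2\kappa-\cO_{n,\delta}(1)$.
\item If $\delta<\delta_n$, then
$R^{\rm pd}_\delta(n,\kappa)\ge\nq\log_2\kappa-\cO_{n,\delta}(1)$.
\item If $\delta\le1/3$, then
\[
 R^{\rm pd}_\delta(n,\kappa)\ge
 c_0\,n\min\big\{n,\sqrt{n\log(1/\delta)}\big\}\log_2\kappa-\cO_{n,\delta}(1).
\]
\item If $\delta\le n^{-Cn^2}$, then
$R^{\rm pd}_\delta(n,\kappa)\ge\nq\,(\log_2\kappa-Cn^2\log_2n)$.
\end{enumerate}
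\end{thm}
\begin{prf}
In parts 1, 2 and 4 we take $r=k=\lfloor n/2\rfloor$. Then $rm=\nq$ and
$d-1=\lfloor(n-2)/4\rfloor$.

\emph{Part 1.} Let $F(\nu)=1$ exactly when $\lceil\nu/2\rceil$ is even. If the
claim fails, Lemma~\ref{lem:limit} gives a function $\varphi$ for this $F$, and
$\varphi$ satisfies \eqref{eq:id}. Now $\lceil\nu(z^*)/2\rceil$ is the number of
negative entries of $z$. Thus $\varphi(z^*)\ge1-\delta$ if $z_1\cdots z_d=1$,
and $\varphi(z^*)\le\delta$ otherwise. The sum in \eqref{eq:id} is at least
$2^{d-1}(1-2\delta)>0$, a contradiction.

\emph{Part 2.} Argue in the same way, with $F$ the indicator of $\nu=0$. The
term $z=(1,\dots,1)$ of \eqref{eq:id} is at least $1-\delta$. The other terms
with $z_1\cdots z_d=1$ are nonnegative. Each of the remaining $2^{d-1}$ terms is
at least $-\delta$. The sum is at least $1-\delta/\delta_n>0$.

\emph{Part 3.} The argument of part 2 with $r=k=1$ gives the coefficient $n-1$
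for every $\delta<1/2$. This settles $n<8$. Let $n\ge8$. A majority vote over a
constant number of runs lets us assume $\delta\le1/6$.

Take $d=\lfloor n/4\rfloor$ and $k=2d$, so that $m\ge n/2$. Let $q\le d-1$ be
the least degree of a polynomial that approximates the AND of $d-1$ bits within
$2\delta$. Put $r=2q+2\le k$. Since $rm\ge qn$, it suffices by the quoted result
to prove the bound with coefficient $rm$.

Suppose that bound fails, and take $\varphi$ from Lemma~\ref{lem:limit}. Define
\[
 h(z_2,\dots,z_d):=\varphi\big((1,z_2,\dots,z_d)^*\big)
 -\varphi\big((-1,z_2,\dots,z_d)^*\big).
\]
Then $1-2\delta\le h(1,\dots,1)\le1$, and $|h|\le\delta$ at all other points. So
$h$ approximates AND within $2\delta$.

Choose any set $Z\subset\{2,\dots,d\}$ of size $q$, and fix the variables $z_l$
with $l\ge2$ outside $Z$. Apply Lemma~\ref{lem:restrict} to
\[
 \cI=\{1,k\}\cup\bigcup_{l\in Z}\{2l-2,\,2l-1\},
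\]
and then Corollary~\ref{cor:id} in dimension $r$. This shows that the sum of
$h\cdot\prod_{l\in Z}z_l$ over the variables in $Z$ vanishes, whatever the fixed
values are. Hence no monomial of the multilinear expansion of $h$ contains all
the variables in $Z$. As $Z$ was arbitrary, $h$ has degree less than $q$. This
contradicts the choice of $q$.

\emph{Part 4.} Here an explicit test function replaces the compactness argument.
Fix a Schwartz probability density $\rho$ on $\R$ such that $\hat\rho$ is
nonnegative and supported in $[-1,1]$. A suitable multiple of $\hat\psi^2$ will
do, where $\psi\ge0$ is an even smooth bump on $[-1/2,1/2]$. Note that
$\rho(0)>0$.

Let $W\in\Sym_k$ be random, such that the $W_{ij}/(2k)$, $i\le j$, are
independent with density $\rho$. Let $w_0$ be the density of $W$, and put
$w(\Sigma)=\exp(i\tr\Sigma)\,w_0(\Sigma)$. Then $\|w\|_1=1$ and $\hat w\ge0$.
On the support of $\hat w$, the entries of $\Xi-\bI$ have modulus at most
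$1/(2k)$, so $\|\Xi-\bI\|\le1/2$. The phase in Lemma~\ref{lem:ft} is constant on
each of the two definite cones. Parseval's formula and Fourier inversion
therefore give
\[
 \Big|\int_{\Sigma\succ0}w\Big|\ge\gamma_k\Big(\frac23\Big)^{k(k+1)/2}w(0)
 \ge\Big(\frac{\rho(0)}{3k}\Big)^{k(k+1)/2}=:\beta .
\]

Markov's inequality gives $\Pr(\|W\|>t)=\cO(k^2/t)$. Wegner's estimate
\cite{Weg} applies to a symmetric matrix of order $k$ with independent entries
whose diagonal entries have densities at most $b$. It bounds the expected number
of eigenvalues in an interval of length $s$ by $\cO(kbs)$. Hence
$\Pr(\|W^{-1}\|>t)=\cO(1/t)$. Choose $t=\cO(k^2/\beta)$ such that these two
probabilities add up to at most $\beta/4$. Both $t$ and $1/\beta$ are
$n^{\cO(n^2)}$.

For large $C$ we have $\delta\le\beta/4$, and the claim is trivial unless
$\kappa\ge n^4t^2$. In that case put $\eps=n^4t/\kappa$. Then \eqref{eq:promise}
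holds outside a set of $|w|$-measure at most $\beta/4$. By \eqref{eq:approx} and
Lemma~\ref{lem:freq} with $\theta=1/2$,
\[
 \frac\beta2\le\Big|\int f_\eps w\Big|
 \le C_1^{n^2}\,2^{c/2}\Big(\frac{n^4t}{\kappa}\Big)^{km/2}.
\]
Taking logarithms proves the claim.
\end{prf}

The bounds do not rely on inputs of infinite precision. The parties may round
$\bX/2$ and $\bY/2$ to $\log_2(n\kappa)+\cO(1)$ binary places, which leaves the
inertia of the sum unchanged. So, under the error assumptions of parts 1 and 2,
integer matrices with $L$-bit entries need $\nq L-\cO_{n,\delta}(1)$ bits.

\section{The Matching Method}
\paragraph{Overview}
Like the bisection in \cite{Neu}, the method descends through the scales between
$1$ and $1/\kappa$. It transforms the shared matrix by congruences. Put
\[
 L:=\log_2\kappa,\qquad t:=\sqrt{L\ell/n}+\log_2(32n),\qquad T:=2^t,\qquad
 \eta:=\frac1{3T}.
\]
Both parties know a splitting $n=m+k$ and an $m\times m$ diagonal matrix $\bJ$
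of signs. The invariant is
\begin{equation}\label{eq:inv}
 \bS=\begin{pmatrix}\bD&\bB\\ \bB\tp&\bC\end{pmatrix},\qquad
 \|\bD-\bJ\|\le\eta,\quad\|\bB\|\le1,\quad\|\bC\|\le20n .
\end{equation}
It holds initially with $m=0$. The method has two steps.
\begin{enumerate}
\item \emph{Magnification} descends by a factor $T^2$. It needs only the
$m\times k$ block $\bB$, and only to accuracy about $1/T$.
\item \emph{Deflation} is used when the magnified $\bC$ is large. It needs the
whole matrix, but it increases $m$ and so occurs at most $n$ times.
\end{enumerate}

\subsection{Magnification}
The parties learn $\tilde\bB$ with $\|\bB-\tilde\bB\|\le\eta$, and replace $\bS$
by $\bP\tp\bS\bP$, where
\begin{equation}\label{eq:mag}
 \bP=\begin{pmatrix}\bI&-T\bJ\tilde\bB\\0&T\bI\end{pmatrix}.
\end{equation}
The block $\bD$ is unchanged. The other blocks become
\begin{align*}
 \bB_{\rm new}&=T\big((\bB-\tilde\bB)+(\bJ-\bD)\bJ\tilde\bB\big),\\
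 \bC_{\rm new}&=T^2\big(\bC-\bB\tp\bJ\tilde\bB-\tilde\bB\tp\bJ\bB
   +\tilde\bB\tp\bJ\bD\bJ\tilde\bB\big).
\end{align*}
Since $\|\tilde\bB\|,\|\bD\|\le2$, we get $\|\bB_{\rm new}\|\le3T\eta=1$ and
$\|\bC_{\rm new}\|\le T^2(20n+12)\le T^3$. Only the last condition of
\eqref{eq:inv} can be lost, and \textsc{Test} is used to check it.

\subsection{Deflation}
Suppose that \textsc{Test} fails on the new $\bC$. Then $\|\bC\|>10$. We know
$\|\bS\|\le2T^3$, and the parties learn $\tilde\bS$ with
$\|\bS-\tilde\bS\|\le\eta/50$. The blocks of $\tilde\bS$ satisfy
$\|\tilde\bD^{-1}\|\le2$, $\|\tilde\bB\|\le2$ and $\|\tilde\bC\|>9$. Hence
$\bK:=\tilde\bC-\tilde\bB\tp\tilde\bD^{-1}\tilde\bB$ has norm greater than $1$.

Take spectral decompositions $\tilde\bD=\bQ_1\Lambda_1\bQ_1\tp$ and
$\bK=\bQ_2\Lambda_2\bQ_2\tp$, with eigenvalues in order of decreasing modulus.
With the maximum taken entrywise, put
\begin{equation}\label{eq:defl}
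 \bP=\begin{pmatrix}\bI&-\tilde\bD^{-1}\tilde\bB\\0&\bI\end{pmatrix}
 \begin{pmatrix}\bQ_1|\Lambda_1|^{-1/2}&0\\
 0&\bQ_2\max(\bI,|\Lambda_2|)^{-1/2}\end{pmatrix}.
\end{equation}
Then $\bP\tp\tilde\bS\bP=\diag(\bJ',\Lambda')$, where $\bJ'$ is a diagonal sign
matrix of order $m'>m$ and $\|\Lambda'\|<1$. Moreover
$\|\bP\|^2\le5^2\cdot2=50$. So $\bP\tp\bS\bP$ is within $\eta$ of
$\diag(\bJ',\Lambda')$, and it satisfies \eqref{eq:inv} with $m'$ and $\bJ'$.

\subsection{Entire Method}
\begin{algorithm}[ht]
\caption{Inertia of a shared matrix}\label{algo}
\begin{algorithmic}[1]
\Procedure{Inertia}{$\bS$}
 \State $m:=0$, and $\bJ$ is empty
 \While{$m<n$}
  \State \textsc{Learn} $\bB$ to accuracy $\eta$
  \State $\bS:=\bP\tp\bS\bP$ with $\bP$ from \eqref{eq:mag}
  \If{\textsc{Test} fails on $\bC$}
   \State \textsc{Learn} $\bS$ to accuracy $\eta/50$
   \State $\bS:=\bP\tp\bS\bP$ with $\bP$ from \eqref{eq:defl};\quad
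          $m:=m'$;\quad $\bJ:=\bJ'$
  \EndIf
 \EndWhile
 \State \Return $\nu(\bJ)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $n\ge2$, $\kappa\ge1$, $0<\delta<1/2$ and $\ell=\log_2(2n/\delta)$. Let
$\bS\in\Sym_n$ be shared, with $\|\bS\|\le20n$ and $\|\bS^{-1}\|\le\kappa$. With
probability at least $1-\delta/2$, Algorithm~\ref{algo} returns $\nu(\bS)$ after
at most
\begin{equation}\label{eq:cost}
 \nq\log_2\kappa+\cO\big(n^{5/2}\sqrt{\ell\log_2\kappa}+n^3\ell\big)
\end{equation}
bits. Stopping it at this budget shows that \eqref{eq:cost} bounds
$R^{\rm in}_\delta(n,\kappa)$ and $R^{\rm pd}_\delta(n,\kappa)$ from above.
\end{thm}
\begin{prf}
\emph{Correctness and probability.} Call a test wrong if it passes although
$\|\bC\|>20n$. Until the first wrong test, \eqref{eq:inv} holds at the start of
each pass, and each test with $\|\bC\|>20n$ increases $m$. So there are at most
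$n$ tests with $\|\bC\|>20n$ up to and including the first wrong one. Each uses
fresh coins, and a wrong test thus occurs with probability at most $\delta/2$.

Assume from now on that no test is wrong. At termination,
$\|\bS-\bJ\|\le\eta<1$, so $\nu(\bS)=\nu(\bJ)$. All congruences were invertible,
and hence the output is correct.

\emph{Number of passes.} Let $\Phi$ be the norm of the trailing $k\times k$
block of $\bS^{-1}$. Initially $\Phi\le\kappa$. A block upper triangular $\bP$
with trailing block $\bP_{22}$ turns $(\bS^{-1})_{22}$ into
$\bP_{22}^{-1}(\bS^{-1})_{22}(\bP_{22}^{-1})\tp$. So magnification divides
$\Phi$ by $T^2$. In a deflation, the last $n-m'$ rows of $\bP_{22}^{-1}$ are
orthonormal, so $\Phi$ does not increase. At the start of a pass,
\eqref{eq:inv} gives
\[
 \Phi=\big\|(\bC-\bB\tp\bD^{-1}\bB)^{-1}\big\|\ge\frac1{20n+2}\ge T^{-2}.
\]
There are therefore at most $L/(2t)+2$ passes.

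\emph{Number of bits.} By Lemma~\ref{lem:prim}, a magnification and its test
cost $2mkt+\cO(n^2\ell)$ bits, and $mk\le\nq$. Each of the at most $n$
deflations costs $\cO(n^2t)$ bits. The total is
\[
 \nq L+\cO\big(n^2\ell L/t+n^2\ell+n^3t\big),
\]
and our choice of $t$ gives \eqref{eq:cost}.
\end{prf}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}. The order
$n$ may also grow. By part 4 of Theorem~\ref{thm:lower}, both costs are
$(1+o(1))\nq\log_2\kappa$ when $\delta=n^{-Cn^2}$ and
$\log\kappa/(n^3\log n)\to\infty$.

\subsection{Banded Matrices}
\begin{cor}\label{cor:band}
Let $n\ge2$ and $0<\delta<1/2$. Consider matrices $\bA\in\cP(N,\kappa)$ with
$A_{ij}=0$ for $|i-j|>n$, where $\kappa\ge240$. Alice holds the first $N_1$ rows
and Bob holds the others, with $n\le N_1\le N-n$. The least cost of deciding
positive definiteness with error $\delta$ is at least
$R^{\rm pd}_\delta(n,\kappa/240)$ and at most \eqref{eq:cost}. In particular,
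for fixed $n$ and $\delta<\delta_n$ it satisfies \eqref{eq:main}, uniformly in
$N$ and $N_1$.
\end{cor}
\begin{prf}
For the lower bound, let $\bX\in\cB_1$ and $\bY\in\cB_2$ with
$\bX+\bY\in\cP(n,\kappa/240)$. Put $\bK=2\bI-\bX$, which has its eigenvalues in
$[1,3]$, and
\[
 \bM:=\begin{pmatrix}\bK^{-1}&\bI\\ \bI&2\bI+\bY\end{pmatrix}
 =\begin{pmatrix}\bI&0\\ \bK&\bI\end{pmatrix}
 \begin{pmatrix}\bK^{-1}&0\\0&\bX+\bY\end{pmatrix}
 \begin{pmatrix}\bI&\bK\\0&\bI\end{pmatrix}.
\]
This matrix has half-bandwidth $n$, and $\nu(\bM)=\nu(\bX+\bY)$. Also
$\|\bM\|\le5$ and $\|\bM^{-1}\|\le16\max(3,\kappa/240)\le\kappa/5$. Alice knows
its first $n$ rows and Bob knows its last $n$ rows. So
$\bA=\frac15\diag(\bI,\bM,\bI)$, with identity blocks of suitable sizes, is an
admissible input.

For the upper bound, split the indices into three groups: Alice's indices, Bob's
first $n$ indices, and the rest. Then $\bA_{13}=0$. Alice checks
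$\bA_{11}\succ0$ and Bob checks $\bA_{33}\succ0$. If either check fails, they
answer ``no''. Otherwise $\bA\succ0$ is equivalent to $\bS\succ0$ for the shared
matrix
\[
 \bS=-\bA_{12}\tp\bA_{11}^{-1}\bA_{12}
 +\big(\bA_{22}-\bA_{23}\bA_{33}^{-1}\bA_{23}\tp\big).
\]
Since $\bS^{-1}=(\bA^{-1})_{22}$, we have $\|\bS^{-1}\|\le\kappa$. If
$\bA\succ0$, then $0\prec\bS\preceq\bI$. The parties therefore apply
\textsc{Test} to $\bS$, and may answer ``no'' if it fails. If it passes, they
run Algorithm~\ref{algo} within its budget. The probability that the test passes
with $\|\bS\|>20n$ is at most $\delta/2$, so the total error is at most $\delta$.
\end{prf}

\section{Conclusions}
For fixed half-bandwidth $n$ and fixed error below $\delta_n$, deciding positive
definiteness across a cut of the machine takes
\[
 \big(\nq+o(1)\big)\log_2\kappa
\]
bits in the worst case. The lower bound applies to every implementation of the
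method in \cite{Neu} that distributes the rows consecutively, and to every
method that could replace it. It concerns communicated bits, and does not bound
the number of shifted solves. Compared with sending a Schur complement, the best
possible saving in the leading term is a factor between two and three.

The result also limits what a larger failure probability can buy. For
$2\le n\le81$, raising it from $10^{-6}$ to any value below $\delta_n$ leaves
the leading term unchanged. For $n\le5$ this includes every value below $1/2$.

\paragraph{Promising Directions and Open Questions}
We have not determined the coefficient for definiteness when $n\ge6$ and
$\delta\ge\delta_n$. At $\delta=1/3$ we know only that it lies between
$\Omega(n^{3/2})$ and $\nq$. In this range the identity \eqref{eq:id} no longer
gives a contradiction, so a further idea is needed.

It would also be useful to have explicit constants in parts 1 to 3 of
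Theorem~\ref{thm:lower}, and to know whether the term $\sqrt{\log\kappa}$ in
\eqref{eq:main} is necessary. Finally, our bounds treat one cut at a time. The
sharp total over many processors remains open.

\end{document}
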